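# The Price of Orthonormality in Multi-Objective Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthonormalized updates have entered multi-task learning on the grounds that the steepest common descent direction under the spectral norm is a polar factor. That identification assumes that the optimally weighted gradient has full rank. We drop this assumption and determine how much the best orthonormal update can lose. For $m\ge2$ task gradients of nuclear norm at most one on a $p\times p$ layer, the worst-case loss in the common descent rate is, up to absolute constants,
$$\min\left\{\frac{\sqrt m}{p},\ \left(\frac{\log(2+m/p^{4/3})}{p}\right)^{1/3},\ 1\right\}.$$
The loss therefore vanishes with width for any subexponential number of tasks, whereas sign updates can lose a constant with two tasks. We also determine the loss for all $p\times q$ layers with $q\le p$ and $m\ge2p$. A randomized rounding that never reads the gradients attains the optimal order when $m\ge p^3$. For smooth, lower-bounded objectives with exact gradients of Frobenius norm at most $F$, this rounding gives orthonormal steps that decrease every objective until the Pareto-stationarity measure is of order $F\sqrt{\log m/p}$. This level is optimal when $q\ge2$ and $p^2\le m\le e^p$.

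## 1 Introduction

A model trained on several tasks must choose one update from gradients that may disagree. Multi-objective optimization (MOO) answers with the steepest common descent direction, which maximizes the smallest rate of decrease among the tasks (Fliege and Svaiter, 2000; Sener and Koltun, 2018). Matrix-aware optimizers such as Muon impose a different requirement: all singular values of an update should be equal (Jordan et al., 2024; Bernstein and Newhouse, 2024).

Zhou et al. (2026a) connect the two ideas in MOON. They choose task weights that minimize the nuclear norm of the weighted gradient. If the resulting matrix has full rank, its polar factor is both orthonormal and a steepest common descent direction. Nuclear-norm minimization, however, favors rank-deficient matrices. At such a minimizer the steepest direction may need singular values strictly between zero and one, and no choice of weights need repair the polar factor (Proposition 1).

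This leaves open whether orthonormality is compatible with resolving task conflicts. Convexity results for the Stiefel manifold give a positive answer when the number of tasks is at most the difference between the two dimensions of the layer (Song and Xia, 2024). That condition never holds for a square layer. We are not aware of an earlier estimate of the right order for the loss in this case.

We treat the question as a rounding problem: replace a contraction by a matrix with orthonormal columns while nearly preserving $m$ linear functionals. Our contributions are as follows. **(1)** We determine the worst-case loss up to absolute constants, for square layers with any $m\ge2$ and for general layers with $m\ge2p$. For square layers, once $m$ exceeds $p^{4/3}$, the decay in the width has exponent $1/3$, although a random orthogonal matrix has entries of size $p^{-1/2}$. **(2)** We give a randomized rounding that uses one singular value decomposition and no task gradients. It is optimal for $m\ge p^3$. **(3)** We turn it into a method whose orthonormal steps decrease every task down to an explicit stationarity level. This level cannot be lowered in general.

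## 2 Background

Throughout, $p\ge q\ge1$ and $d=p-q$. The letters $c,C$ denote positive absolute constants, and $A\asymp B$ means $cB\le A\le CB$. We write $\log_+x=\max\{\log x,0\}$. The nuclear, Frobenius and spectral norms are $\|\cdot\|_{S_1}$, $\|\cdot\|_F$ and $\|\cdot\|_{S_\infty}$. Let
$$\mathcal B=\{W\in\mathbb R^{p\times q}:\|W\|_{S_\infty}\le1\},\qquad \mathcal O=\{O\in\mathbb R^{p\times q}:O^\top O=I_q\}.$$
We call the elements of $\mathcal B$ *contractions* and those of $\mathcal O$ *orthonormal*.

**Steepest Common Descent.** For task gradients $G=(G_1,\dots,G_m)$, the best common descent rate is
$$v(G)=\max_{W\in\mathcal B}\min_i\langle G_i,W\rangle=\min_{z\in\Delta_m}\Big\|\sum_iz_iG_i\Big\|_{S_1},$$
where $\Delta_m$ is the probability simplex and the equality is the minimax theorem. When $G_i=\nabla\ell^i(\Theta)$, this number is the Pareto-stationarity measure $\mathcal G(\Theta)$ of Zhou et al. (2026a).

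An objective is $L$-smooth if $\|\nabla\ell(\Theta)-\nabla\ell(\Theta')\|_{S_1}\le L\|\Theta-\Theta'\|_{S_\infty}$. For $W\in\mathcal B$ this gives
$$\ell(\Theta-\alpha W)\le\ell(\Theta)-\alpha\langle\nabla\ell(\Theta),W\rangle+L\alpha^2/2.\tag{1}$$

**Orthonormal Updates.** We measure the cost of restricting updates to $\mathcal O$ in two ways.

**Definition 1.** With suprema taken over all $G$ such that $\max_i\|G_i\|_{S_1}\le1$, set
$$\mathrm{Price}(m,p,q)=\sup_G\Big[v(G)-\max_{O\in\mathcal O}\min_i\langle G_i,O\rangle\Big],$$
$$\mathrm{Disc}(m,p,q)=\sup_G\ \max_{W\in\mathcal B}\ \min_{O\in\mathcal O}\ \max_i|\langle G_i,O-W\rangle|.$$

Both quantities are nondecreasing in $m$, and $\mathrm{Price}\le\mathrm{Disc}\le2$. The second applies to the direction produced by any MOO method, since it asks to preserve every task's rate. It also bounds the $\ell_\infty$ Hausdorff distance between the image of $\mathcal O$ under $O\mapsto(\langle G_i,O\rangle)_i$ and the convex hull of that image.

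## 3 Orthonormal Common Descent

We first record that reweighting the gradients is not enough, however wide the layer is.

**Proposition 1.** *For every $p=q\ge2$ there are $G_1,G_2$ of nuclear norm less than $2$ with $v(G)=1/4$, such that the polar factor $O$ of every linear combination of $G_1,G_2$ satisfies $\min_i\langle G_i,O\rangle\le0$.*

Here the polar factor is defined by the compact singular value decomposition. The example is in Appendix B. Our main result shows that other orthonormal matrices do much better.

**Theorem 1 (Square Layers).** *For all $p\ge1$ and $m\ge2$,*
$$\mathrm{Price}(m,p,p)\asymp\mathrm{Disc}(m,p,p)\asymp\min\left\{\frac{\sqrt m}{p},\ \left(\frac{\log(2+m/p^{4/3})}{p}\right)^{1/3},\ 1\right\}.$$

For general shapes, call an integer $k$ *admissible* if $1\le k\le q$ and $k(k+d)\le m$. Define
$$\omega_k=\sqrt{\frac1{k+d}\log\frac{2m}{k(k+d)}},\qquad \rho=\max_{k\text{ admissible}}\min\Big\{\frac kp,\ \omega_k\Big\},\qquad \rho_0=\min\Big\{1,\sqrt{\frac{\log_+(m/p)}p}\Big\}.$$

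**Theorem 2 (General Layers).** *If $m\ge2p$, or if $p=q$ and $m\ge2$, then*
$$\mathrm{Price}(m,p,q)\asymp\mathrm{Disc}(m,p,q)\asymp\rho+\rho_0.$$
*For $p\ge2$ and $m\ge p^3$, this is of the order of*
$$\min\Big\{1,\ \Big(\frac{\log m}{p}\Big)^{1/3},\ \Big(\frac{\log m}{p-q}\Big)^{1/2}\Big\},\tag{2}$$
*with the last term omitted if $p=q$. If $m\le p-q$, both quantities are zero.*

The last sentence recovers the known exact case. Both theorems are proved in Appendix A.5.

**Remark: The cube root.** Suppose that the steepest direction is $\mathrm{diag}(I_{p-k},0_k)$. An orthogonal matrix must give its last $k$ columns unit length. If these columns stay in the last $k$ rows, they have entries of size $k^{-1/2}$, and about $k^2$ tasks suffice to penalize those entries. If they move into the other rows, the normalized trace of the identity block drops by about $k/p$. The two costs meet at $k\approx p^{2/3}$. Theorem 1 shows that no configuration is worse than this one, once the logarithmic gain from additional tasks is included.

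**Remark: Comparison with sign updates.** The entrywise analogue replaces $\mathcal B$ by $[-1,1]^n$, $\mathcal O$ by $\{\pm1\}^n$ and the nuclear norm by the $\ell_1$ norm. Two gradients $\pm e_1$ then give price $1$ in every dimension. The decay in Theorem 1 is thus a benefit of matrix structure.

### 3.1 Practical Implementation

Algorithm 1 rounds a contraction in three stages. It first reserves $s$ spare dimensions, by a random projection if the shape of the layer does not supply them. It then lengthens the singular directions one at a time. Each uses a random vector orthogonal to all current columns, so that $s$ spare dimensions remain for the next. Finally it fills the unused columns at random.

> **Algorithm 1: Round$(W,s)$**
>
> **Input:** $W\in\mathcal B$ and an integer $s$ with $\max\{1,d\}\le s\le p$.
>
> 1. If $s=d$, set $X=W$. Otherwise draw a uniformly random orthogonal projection $P$ of rank $s$ on $\mathbb R^p$ and set $X=(I-P)W$.
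> 2. Put $r=p-s\le q$. Take right singular vectors $v_1,\dots,v_q$ of $X$, ordered so that the pairwise orthogonal vectors $x_j=Xv_j$ vanish for $j>r$.
> 3. For $j=1,\dots,r$, draw a uniform unit vector $u_j$ orthogonal to $o_1,\dots,o_{j-1},x_j,\dots,x_r$, and set $o_j=x_j+\sqrt{1-|x_j|^2}\,u_j$.
> 4. Draw a uniform orthonormal frame $o_{r+1},\dots,o_q$ orthogonal to $o_1,\dots,o_r$.
> 5. Return $O=\sum_{j=1}^q o_jv_j^\top$.

The cost is one singular value decomposition and at most $Cp^3$ further operations, including Gaussian draws.

**Theorem 3 (Oblivious Rounding).** *Let $\lambda=1$ if $s=d$, and $\lambda=1-s/p$ otherwise. Algorithm 1 returns $O\in\mathcal O$, and for every fixed matrix $G$,*
$$\mathbb E\exp\langle G,O-\lambda W\rangle\le\exp(C\|G\|_F^2/s).$$
*Hence, for fixed $G_1,\dots,G_m$ with Frobenius norms at most $F$ and any $\zeta\in(0,1)$, with probability at least $1-\zeta$,*
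$$\max_i|\langle G_i,O-\lambda W\rangle|\le CF\sqrt{\log(2m/\zeta)/s}.\tag{3}$$

The proof is in Appendix A.2. For $2\le m\le e^p$, take $s=\max\{d,\lceil p^{2/3}(\log m)^{1/3}\rceil\}$. If the nuclear norms are at most one, then with probability at least $1/2$ the total error is at most a constant times (2). By Theorem 2, when $m\ge p^3$, reading the gradients cannot improve the worst case by more than a constant factor.

### 3.2 Convergence Analysis

> **Algorithm 2: Conflict-free orthonormal descent**
>
> **Input:** $\Theta_1$, accuracy $\varepsilon$ and smoothness $L$. Put $s=\max\{d,\lfloor p/2\rfloor\}$. For $t=1,2,\dots$:
>
> 1. Find $W_t\in\mathcal B$ with $\gamma_t:=\min_i\langle\nabla\ell^i(\Theta_t),W_t\rangle\ge\mathcal G(\Theta_t)-\varepsilon/2$.
> 2. If $\gamma_t\le\varepsilon/2$, return $\Theta_t$.
> 3. Draw $O_t=\mathrm{Round}(W_t,s)$ until $\min_i\langle\nabla\ell^i(\Theta_t),O_t\rangle\ge\varepsilon/8$.
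> 4. Set $\Theta_{t+1}=\Theta_t-\frac{\varepsilon}{8L}O_t$.

Step 1 is a convex problem. One way to solve it is to run multiplicative weights on the tasks at fixed $\Theta_t$ and average the resulting polar factors (Freund and Schapire, 1999).

**Theorem 4 (Conflict-Free Convergence).** *Let $p\ge2$ and $m\ge2$.*

*(a) Suppose that the objectives are $L$-smooth, and that their gradients are exact and have Frobenius norm at most $F$ at the iterates. Suppose also that $\Delta=\min_i(\ell^i(\Theta_1)-\inf\ell^i)$ is finite. If $\varepsilon\ge CF\sqrt{\log m/p}$, then Algorithm 2 returns a point with $\mathcal G\le\varepsilon$ after at most $128L\Delta/\varepsilon^2$ updates. Each update decreases every objective by at least $\varepsilon^2/(128L)$ and uses at most two roundings in expectation.*

*(b) Let $q\ge2$, $p^2\le m\le e^p$ and $F,L>0$. There are convex, $L$-smooth objectives, bounded below, whose gradients at $0$ have Frobenius norm at most $F$ and satisfy $\mathcal G(0)\ge cF\sqrt{\log m/p}$. Yet every step from $0$ to $-\alpha O$, with $\alpha>0$ and $O\in\mathcal O$, increases some objective.*

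The proof is in Appendix A.6.

## 4 Related Work

**Multi-objective optimization.** The spectral subproblem and its full-rank solution are due to Zhou et al. (2026a), who also prove rates for the averaged stationarity measure. Chayti et al. (2026) obtain such rates in general norms and track the dual problem at each iteration. They observe, with a sign-oracle example in the spirit of Proposition 1, that a small dual gap does not certify descent for every task. Zhou et al. (2026b) study Muon as an implicit multi-task learner, and Hu et al. (2026) analyze non-conflicting Euclidean directions. These works do not bound the loss of the best orthonormal direction.

**Convexity and rounding for orthonormal matrices.** Song and Xia (2024) prove that the convex relaxation of a linear program over $\mathcal O$ is exact with at most $p-q$ constraints. Ramachandran et al. (2023) study convex linear images of the rotation group. The zero-error case of our Lemma 1 is the dimension count of Barvinok (1995) and Pataki (1998). Naor et al. (2014) and Bandeira et al. (2016) round to orthogonal matrices while preserving one quadratic objective up to a constant factor. For $q=1$ and $W=0$, our problem is the approximation of a ball by polytopes, where the order $\rho_0$ is classical (Bárány and Füredi, 1988; Carl and Pajor, 1988; Gluskin, 1989).

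**Discrepancy theory.** The quantity Disc is a matrix analogue of linear discrepancy (Lovász et al., 1986). The logarithm in $\omega_k$ has the form found by Spencer (1985). Lemma 1 adapts the second-order potential arguments of Levy et al. (2017), Bansal et al. (2022) and Pesenti and Vladu (2023) to faces of the spectral ball. Lemma 2 uses the constraint-freezing walk of Lovett and Meka (2015). Moving within faces cannot finish our rounding, because the last few singular values would incur constant error. We remove them by a dilation in the sense of Halmos (1950), placed inside the part of the matrix that is already orthonormal.

## 5 Conclusion

The polar factor of a weighted gradient can lose a constant amount of common descent, but orthonormality itself costs much less. On a square layer with normalized gradients, the worst-case cost is of order $\sqrt m/p$ up to about $p^{4/3}$ tasks. It then follows a cube-root law, and becomes constant only for exponentially many tasks.

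# Appendix

## A Missing Proofs

### A.1 Standard Tools

**(T1)** If $U$ is Haar distributed on $SO(n)$ and $f$ is $K$-Lipschitz in the Frobenius norm, then
$$\mathbb Ee^{f(U)-\mathbb Ef(U)}\le e^{CK^2/n}.$$
For $n\ge3$ this is the moment-generating form of concentration on $SO(n)$ (Meckes, 2019, Chapter 5). For $n\le2$ it follows from boundedness.

Consequently, $\mathbb Ee^{\langle A,Y\rangle}\le e^{C\|A\|_F^2/n}$ for a uniform orthonormal frame $Y$ in $\mathbb R^n$. To see this, view $Y$ as part of a Haar orthogonal matrix and condition on its determinant. The conditional mean is zero for $n\ge2$, and the case $n=1$ is a random sign.

**(T2)** Let $N$ be a continuous martingale with $N_0=0$ and total quadratic variation at most $\tau$. Then $\mathbb Ee^{aN_t}\le e^{a^2\tau/2}$ for all real $a$, and $\Pr(\sup_tN_t\ge x)\le e^{-x^2/(2\tau)}$ for $x>0$.

### A.2 Proof of Theorem 3

In both cases of Step 1, $X$ is a contraction of rank at most $r=p-s$, so Step 2 is possible. Since $u_j\perp x_j$, we have $|o_j|=1$. For $l<j\le r$, both $x_l$ and $u_l$ are orthogonal to $x_j$, and $u_j\perp o_l$. Hence $o_j\perp o_l$. Step 4 places $q-r\le s$ vectors in a space of dimension $s$. Thus $O\in\mathcal O$.

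Condition on $X$ and the $v_j$. Then
$$\langle G,O-X\rangle=\sum_{j\le r}\sqrt{1-|x_j|^2}\,\langle Gv_j,u_j\rangle+\sum_{j>r}\langle Gv_j,o_j\rangle.$$
Given the earlier draws, each $u_j$ is uniform on the sphere of a space of dimension at least $s$. The final frame is uniform in a space of dimension $s$. Applying (T1) to these draws in reverse order gives
$$\mathbb E\big[e^{\langle G,O-X\rangle}\mid X\big]\le\exp\Big(C\sum_j|Gv_j|^2/s\Big)=\exp(C\|G\|_F^2/s).$$

If $s=d$, this is the claim. Otherwise write $P=UP_0U^\top$, with $U$ Haar on $SO(p)$ and $P_0$ fixed. Then $\mathbb EX=\lambda W$, and $\langle G,X\rangle$ is a $2\|G\|_F$-Lipschitz function of $U$. By (T1), averaging over $P$ contributes a further factor of at most $\exp(C\|G\|_F^2/p)$, and $p\ge s$.

Inequality (3) follows from Chernoff's bound and a union bound over $\pm G_1,\dots,\pm G_m$. ∎

### A.3 Lemmas for the Upper Bound

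In this subsection $\|G_i\|_{S_1}\le1$ for all $i$. The *defect* of $X\in\mathcal B$ is the number of its $q$ singular values that are less than one. We first make the defect small and then remove it.

**Lemma 1.** *Let $W\in\mathcal B$ and $1\le k\le q$. There is $X\in\mathcal B$ of defect less than $k$ for which $\max_i|\langle G_i,X-W\rangle|$ is zero if $k$ is not admissible, and at most $13\omega_k$ if it is.*

*Proof.* Put $s=k+d$ and $E_i(X)=\langle G_i,X-W\rangle$. A contraction of defect $r$ can be written as
$$X=U_1V_1^\top+U_2X_2V_2^\top,$$
where $[U_1\ U_2]$ and $[V_1\ V_2]$ are orthogonal, $X_2$ has size $(r+d)\times r$, and $\|X_2\|_{S_\infty}<1$. Let
$$\mathcal D_X=\{U_2ZV_2^\top:Z\in\mathbb R^{(r+d)\times r}\}.$$
For $D\in\mathcal D_X$, we have $X+tD\in\mathcal B$ for all small $|t|$. If $r\ge k$, then $\dim\mathcal D_X\ge rs\ge ks$.

Suppose first that $m<ks$. Take $X$ of largest Frobenius norm among contractions with all $E_i(X)=0$. If its defect were at least $k$, some nonzero $D\in\mathcal D_X$ would be orthogonal to every $G_i$. One of $X\pm tD$ would then have larger norm, a contradiction.

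Now suppose that $m\ge ks$, and set
$$\eta=\sqrt{\frac{20}s\log\frac{4m}{ks}}\le\sqrt{40}\,\omega_k.$$
If $\eta>1$, any $X\in\mathcal O$ has error at most $2\le13\omega_k$. Assume $\eta\le1$. Put $\beta=\eta s/10$ and $\kappa=5\beta^2/s$, so that $2\kappa\le\beta$. On the compact set $\{X\in\mathcal B:\max_i|E_i(X)|\le\eta\}$, minimize
$$\Phi(X)=\sum_{i=1}^m\sum_{\sigma=\pm1}w_{i\sigma}(X),\qquad w_{i\sigma}(X)=\exp\Big(\sigma\beta E_i(X)+\kappa\big(\|G_i\|_F^2-\|XG_i^\top\|_F^2\big)\Big).$$
Among the minimizers, take one of largest Frobenius norm. Call it $X$, and suppose that its defect $r$ is at least $k$. We derive a contradiction in three steps.

*Few constraints are tight.* The expression multiplied by $\kappa$ lies in $[0,1]$. Hence $\Phi(X)\le\Phi(W)\le2me^\kappa$, while each $i$ with $|E_i(X)|=\eta$ contributes at least $e^{\beta\eta}$. The number of these tight indices is at most
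$$2me^{\kappa-\beta\eta}=2me^{-\eta^2s/20}=ks/2.$$
The directions in $\mathcal D_X$ that are orthogonal to all tight $G_i$ therefore form a subspace $\mathcal D'$ of dimension at least $rs/2$. Small moves of either sign along $\mathcal D'$ are feasible.

*The weighted Gram matrix is invertible.* Write $w_{i\sigma}=w_{i\sigma}(X)$ and
$$Q=\sum_{i,\sigma}w_{i\sigma}V_2^\top G_i^\top G_iV_2\in\mathbb R^{r\times r}.$$
If $Q$ were singular, a nonzero $v$ in the range of $V_2$ would satisfy $G_iv=0$ for all $i$. For a column $u$ of $U_2$, the direction $D=uv^\top$ would satisfy $DG_i^\top=0$. Moving along $D$ would leave $\Phi$ and all $E_i$ unchanged, contradicting the maximality of $\|X\|_F$.

*There is a direction of negative curvature.* Parametrize $\mathcal D_X$ by $D=U_2ZQ^{-1/2}V_2^\top$, so that $\sum_{i,\sigma} w_{i\sigma}\|DG_i^\top\|_F^2=\|Z\|_F^2$. Let $N_{i\sigma}=(\sigma\beta I_p-2\kappa XG_i^\top)G_i$. Differentiation gives
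$$\frac{\mathrm d^2}{\mathrm dt^2}\Phi(X+tD)\Big|_{t=0}=\sum_{i,\sigma}w_{i\sigma}\langle N_{i\sigma},D\rangle^2-2\kappa\|Z\|_F^2.$$
The sum is a positive semidefinite quadratic form in $Z$. Since $\|\sigma\beta I_p-2\kappa XG_i^\top\|_{S_\infty}\le2\beta$, its trace is
$$\sum_{i,\sigma}w_{i\sigma}\|U_2^\top N_{i\sigma}V_2Q^{-1/2}\|_F^2\le4\beta^2\sum_{i,\sigma}w_{i\sigma}\|G_iV_2Q^{-1/2}\|_F^2=4\beta^2r.$$
On the subspace corresponding to $\mathcal D'$, some $Z$ of unit norm therefore gives this form a value of at most $8\beta^2/s$. This is less than $2\kappa=10\beta^2/s$. The second derivative is thus negative along a feasible segment centered at the minimizer, which is impossible. ∎

The next lemma finds a frame on which the tasks have little effect, both to first and to second order.

**Lemma 2.** *Let $n\ge256$ and $1\le k\le n/4$. For $i\le m$, let $A_i\in\mathbb R^{n\times k}$ satisfy $\|A_i\|_F\le1$, and let $B_i\in\mathbb R^{n\times n}$ be positive semidefinite with trace at most one. Put $\xi=0$ if $m\le n/4$, and $\xi=\sqrt{8\log(32m/n)/n}$ otherwise. There is $Y\in\mathbb R^{n\times k}$ with $Y^\top Y=I_k$ such that, for all $i$,*
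$$|\langle A_i,Y\rangle|\le\xi,\qquad \operatorname{tr}(Y^\top B_iY)\le16(k+\log4m)/n.$$

*Proof.* Start from $Y=0$ and build the columns $y_1,\dots,y_k$ in order. Declare $i$ frozen once $|\langle A_i,Y\rangle|\ge\xi$. If $\xi=0$, all indices are frozen from the start.

In phase $j$, run $\mathrm dy_j=\Pi\,\mathrm db$ until $|y_j|=1$. Here $b$ is a standard Brownian motion in $\mathbb R^n$. The matrix $\Pi$ projects onto the orthogonal complement of $y_1,\dots,y_{j-1}$ and of the $j$-th columns of the frozen $A_i$. It changes only finitely many times, and the value $\langle A_i,Y\rangle$ of a frozen index never changes again.

Abort the whole procedure if a phase lasts for time $\tau=4/n$, or if more than $n/4$ indices are frozen. Without an abort, $Y$ is a frame that satisfies the first bound. We estimate three failure probabilities.

*A phase lasts too long.* While the procedure runs, $\operatorname{rank}\Pi\ge n/2$. At time $t$ of a phase, Itô's formula gives $|y_j|^2\ge N_t+nt/2$, where $N$ is a martingale with quadratic variation at most $4t$. Reaching time $\tau$ forces $N_\tau\le-1$. By (T2), this happens in some phase with probability at most $ke^{-n/32}<1/4$.

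*Too many indices freeze.* This is impossible if $m\le n/4$. Otherwise, each $\langle A_i,Y\rangle$ is a martingale with total quadratic variation at most $\tau\|A_i\|_F^2\le\tau$. The expected number of frozen indices is at most $2me^{-\xi^2n/8}=n/16$. Markov's inequality bounds this failure probability by $1/4$.

*A quadratic term is large.* Let $y_j$ now denote the final value of the column, even after an abort. For a unit vector $a$, (T2) gives
$$\mathbb E\big[e^{t\langle a,y_j\rangle}\mid\text{earlier phases}\big]\le e^{t^2\tau/2}.$$
Put $t=g/\sqrt{2\tau}$ and average over a standard Gaussian $g$. This bounds the conditional mean of $e^{\langle a,y_j\rangle^2/(4\tau)}$ by $\sqrt2$. By Jensen's inequality over the eigenvectors of $B_i$, the same bound holds for $e^{y_j^\top B_iy_j/(4\tau)}$. Thus
$$\mathbb E\exp\big(\operatorname{tr}(Y^\top B_iY)/(4\tau)\big)\le2^{k/2}.$$
Markov's inequality and a union bound show that the second claimed bound fails with probability at most $1/4$.

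The three probabilities sum to less than one. ∎

**Lemma 3.** *Let $q\ge320$, $1\le k\le q/5$ and $n=q-k$, and define $\xi$ as in Lemma 2. If $X\in\mathcal B$ has defect at most $k$, there is $O\in\mathcal O$ with*
$$\max_i|\langle G_i,O-X\rangle|\le2\xi+16(k+\log4m)/n.$$

*Proof.* After orthogonal changes of basis, $X$ consists of $\mathrm{diag}(\Sigma,I_n)$ followed by $d$ zero rows. Here $\Sigma$ is a $k\times k$ diagonal matrix with entries in $[0,1]$. We keep the zero rows in $O$ and discard the corresponding rows of each $G_i$, which does not increase its nuclear norm.

Let $S=(I-\Sigma^2)^{1/2}$. For a frame $Y\in\mathbb R^{n\times k}$, set
$$O=\begin{pmatrix}\Sigma&-SY^\top\\ YS&I_n-Y(I-\Sigma)Y^\top\end{pmatrix}.$$
This matrix rotates each plane spanned by $(e_j,0)$ and $(0,y_j)$, and fixes the complement of these planes. It is therefore orthogonal. Partitioning $G_i$ in the same way,
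$$\langle G_i,O-X\rangle=2\langle A_i,Y\rangle-\langle G_i^{22},Y(I-\Sigma)Y^\top\rangle,\qquad A_i=\tfrac12\big(G_i^{21}-(G_i^{12})^\top\big)S.$$
We have $\|A_i\|_F\le1$. Let $B_i$ be the matrix absolute value of the symmetric part of $G_i^{22}$, so that $\operatorname{tr}B_i\le1$. Since $0\preceq Y(I-\Sigma)Y^\top\preceq YY^\top$, the second inner product has absolute value at most $\operatorname{tr}(Y^\top B_iY)$. As $n\ge256$ and $k\le n/4$, Lemma 2 supplies the required $Y$. ∎

### A.4 Lemmas for the Lower Bound

**Lemma 4.** *If $N\ge2n$, there are at most $N$ unit vectors $a_l\in\mathbb R^n$ and a number $\theta$ with $c\min\{1,\sqrt{\log(N/n)/n}\}\le\theta\le1$, such that $\min_l\langle a_l,x\rangle\le-\theta|x|$ for all $x$.*

*Proof.* If $N<5n$, use $\pm e_1,\dots,\pm e_n$ and $\theta=n^{-1/2}$.

Otherwise let $b=\min\{n,\lfloor\log_5(N/n)\rfloor\}$. Split the coordinates into $\lceil n/b\rceil$ blocks of size at most $b$. In each block take a $1/2$-net of the unit sphere with at most $5^b$ points. This gives at most $n5^b\le N$ vectors. Some block of $-x$ has norm at least $|x|\sqrt{b/(2n)}$, so $\theta=\sqrt{b/(8n)}$ works. ∎

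**Lemma 5.** *(i) If $m\ge2p$, then $\mathrm{Price}\ge c\rho_0$.*

*(ii) If $1\le k\le q/2$ and $m\ge2k(k+d)$, then $\mathrm{Price}\ge c\min\{k/q,\omega_k\}$.*

*Proof.* (i) Apply Lemma 4 in $\mathbb R^p$ with $N=m$, and take $G_l=a_le_1^\top$. Then $v(G)\ge0$. Every $O\in\mathcal O$ has a unit first column, so $\min_l\langle G_l,O\rangle\le-\theta$.

(ii) Apply Lemma 4 in $\mathbb R^{k+d}$ with $N=m/k$. Since $\log x\ge\frac12\log2x$ for $x\ge2$, we get $\theta\ge c\min\{1,\omega_k\}$. Use the at most $m$ gradients
$$G_{lj}=\frac12\begin{pmatrix}I_{q-k}/(q-k)&0\\0&a_le_j^\top\end{pmatrix},\qquad j=1,\dots,k.$$
Each has nuclear norm one. The contraction $\mathrm{diag}(I_{q-k},0)$ shows that $v(G)\ge1/2$.

Partition $O\in\mathcal O$ into the same blocks, and let $t\in[0,1]$ be the largest column norm of $O^{22}$. The columns of $O$ have norm one and its rows have norm at most one. Hence
$$\|O^{12}\|_F^2\ge k(1-t^2),\qquad\|O^{11}\|_F^2+\|O^{12}\|_F^2\le q-k.$$
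Together with $2\operatorname{tr}O^{11}\le q-k+\|O^{11}\|_F^2$, these give $\operatorname{tr}O^{11}\le q-k-k(1-t^2)/2$. Therefore
$$\frac12-\min_{l,j}\langle G_{lj},O\rangle\ge\frac{k(1-t^2)}{4q}+\frac{\theta t}2\ge\frac14\min\Big\{\frac kq,\theta\Big\},$$
because $1-t^2+2t\ge1$. ∎

### A.5 Proofs of Theorems 1 and 2

We first evaluate $\rho$ for square layers.

**Lemma 6.** *Let $p=q$ and $m\ge2$. Put $x=m/p^{4/3}$, $\Lambda=\log(2+x)$ and $k_*=\min\{\sqrt m,\ p^{2/3}\Lambda^{1/3},\ p\}$. Then $\rho\asymp k_*/p$ and $\rho_0\le C\rho$.*

*Proof.* An admissible $k\le k_*$ contributes at most $k_*/p$ to $\rho$. An admissible $k>k_*$ can exist only if $k_*=p^{2/3}\Lambda^{1/3}$. In that case $\log(2m/k^2)\le C\Lambda$, since $\Lambda\ge\log2$. Hence $\omega_k\le C\sqrt{\Lambda/k_*}=Ck_*/p$.

Conversely, $k_*\ge1$, so $k=\lfloor k_*\rfloor\ge k_*/2$ is admissible. We have
$$2m/k^2\ge\max\{2,\ 2x/\Lambda^{2/3}\}\ge(2+x)^{1/3}.$$
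For the last inequality, use the first entry of the maximum if $x\le2$, and use $\Lambda\le2+x\le2x$ otherwise. Thus $\omega_k^2\ge\Lambda/(3k_*)\ge k_*^2/(3p^2)$, which gives $\rho\ge ck_*/p$.

Finally, $\log_+(m/p)\le\min\{m/p,\ \Lambda+\log p\}$. Hence $\rho_0$ is at most each of $1$, $\sqrt m/p$ and $C(\Lambda/p)^{1/3}$. ∎

*Proof of Theorem 2.* If $m\le d$, then $k=1$ is not admissible, and Lemma 1 gives an orthonormal matrix with zero error. From now on, assume that $m\ge2p$, or that $p=q$ and $m\ge2$. Then $k=1$ is admissible, so $\rho\ge c/p$. Write $R=\rho+\rho_0$.

*Upper bound.* If $p<640$ or $R\ge1/20$, the bound $\mathrm{Disc}\le2$ suffices. Assume neither holds, so that $\rho_0^2=\log_+(m/p)/p$.

If $q\le p/2$, then $m\ge2p$ and $d\ge p/2$. Lemma 1 with $k=1$ gives an element of $\mathcal O$ with error at most $13\omega_1\le C\rho_0$.

If $q>p/2$, take $k=\lfloor p\rho\rfloor+1\le q/5$. Since $k/p>\rho$, either $k$ is not admissible or $\omega_k\le\rho$. Apply Lemma 1 and then Lemma 3, with $n=q-k\ge2p/5$. As $k/n\le C\rho$, we obtain
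$$\mathrm{Disc}\le C\rho+2\xi+C\log(4m)/p.$$
It remains to bound the last two terms.

- If $m\ge2p$, then $\xi\le C\rho_0$. Also $\log(4m)/p=\rho_0^2+\log(4p)/p\le C\rho_0$, since $\rho_0\ge c/\sqrt p$.
- If $m<2p$, then $p=q$, and Lemma 6 gives $\rho\ge c\sqrt m/p$. Both $\xi\le16\sqrt m/n$ and $\log(4m)/p$ are then at most $C\rho$.

*Lower bound.* If $p=1$, the gradients $\pm1$ give $\mathrm{Price}\ge1$. Let $p\ge2$.

If $q\le p/2$, then $\omega_k\le\sqrt{2\log(4m/p)/p}$ for every admissible $k$. Since also $\rho\le1$, we get $\rho\le C\rho_0$, and Lemma 5(i) suffices.

If $q>p/2$, then $q\ge2$. Let $k$ attain $\rho$, and set $k'=\max\{1,\lfloor k/2\rfloor\}$. Then
$$k/3\le k'\le q/2,\qquad m\ge2k'(k'+d),\qquad\omega_{k'}\ge\omega_k.$$
Lemma 5(ii) gives $\mathrm{Price}\ge c\rho$. The term $\rho_0$ is covered by Lemma 5(i) if $m\ge2p$, and by Lemma 6 otherwise.

*Formula (2).* Let $m\ge p^3$ and $p\ge2$. Every $k\le q$ is admissible, and $\omega_k\asymp\sqrt{\log m/(k+d)}$. If $q\le p/2$, both $R$ and (2) have order $\min\{1,\sqrt{\log m/p}\}$. If $q>p/2$, then
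$$\rho\asymp\min\Big\{\sqrt{\log m/d},\ \max_{k\le q}\min\big\{k/p,\sqrt{\log m/k}\big\}\Big\}.$$
Balancing the inner terms at $k\asymp\min\{q,\ p^{2/3}(\log m)^{1/3}\}$ gives (2), which is at least $c\rho_0$. ∎

Theorem 1 follows from Theorem 2 and Lemma 6. ∎

### A.6 Proof of Theorem 4

(a) The choice of $s$ gives $s\ge p/3$ and $\lambda\ge1/2$. If the algorithm does not stop at time $t$, then $\gamma_t>\varepsilon/2$. By (3) with $\zeta=1/2$, each draw satisfies
$$\min_i\langle\nabla\ell^i(\Theta_t),O_t\rangle\ge\varepsilon/4-CF\sqrt{\log m/p}\ge\varepsilon/8$$
with probability at least $1/2$, provided the constant in the hypothesis is large enough. By (1), the accepted step decreases every objective by at least
$$\frac{\varepsilon^2}{64L}-\frac{\varepsilon^2}{128L}=\frac{\varepsilon^2}{128L}.$$
Applying this to the objective that attains $\Delta$ bounds the number of updates. At termination, $\mathcal G(\Theta_t)\le\gamma_t+\varepsilon/2\le\varepsilon$.

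(b) Apply Lemma 4 in $\mathbb R^p$ with $N=m$. Since $p^2\le m\le e^p$, we have $\theta\ge c\sqrt{\log m/p}$. Define
$$G_l=\frac{2F}3\Big(a_le_1^\top+\frac\theta2e_2e_2^\top\Big),\qquad\ell^l(\Theta)=\langle G_l,\Theta\rangle+\frac L{2q}\|\Theta\|_F^2,$$
repeating objectives if there are fewer than $m$. They are convex, $L$-smooth and bounded below, and $\|G_l\|_F\le F$.

The contraction $e_2e_2^\top$ shows that $\mathcal G(0)\ge F\theta/3$. For any $O\in\mathcal O$, some $l$ has $\langle a_l,Oe_1\rangle\le-\theta$, and hence $\langle G_l,O\rangle\le-F\theta/3$. For this $l$ we have $\ell^l(-\alpha O)>\ell^l(0)$ for every $\alpha>0$. ∎

## B A Two-Task Example

We prove Proposition 1. Let
$$G_1=\mathrm{diag}\Big(-\frac{I_{p-1}}{4(p-1)},\ 1\Big),\qquad G_2=\mathrm{diag}\Big(\frac{3I_{p-1}}{4(p-1)},\ -1\Big).$$
For a contraction $W$, let $a$ be the mean of its first $p-1$ diagonal entries, and let $b$ be its last diagonal entry. Then
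$$\langle G_1,W\rangle=b-a/4,\qquad\langle G_2,W\rangle=3a/4-b.$$
The matrix $\mathrm{diag}(I_{p-1},1/2)$ gives both tasks the rate $1/4$. This is optimal because $\|(G_1+G_2)/2\|_{S_1}=1/4$.

Both rates are positive only if $a/4<b<3a/4$, which forces $0<b<1$. Every linear combination of $G_1$ and $G_2$ is diagonal, so its polar factor has $b\in\{-1,0,1\}$. ∎

By contrast, the rotation through $60^\circ$ in the last two coordinates is orthogonal and gives both tasks a rate of at least $\frac14-\frac3{8(p-1)}$.

## C Limitations

Our bounds are worst-case, and the constants are not optimized. For non-square layers we do not determine the price in the range $p-q<m<2p$. The sharp upper bounds in Theorems 1 and 2 are existence results with no claimed running time, and Algorithm 1 is shown to match them only for $m\ge p^3$. Theorem 4 assumes exact gradients and does not count the work needed to compute $W_t$. We report no experiments, and we do not claim that an orthonormal update trains better than the contraction it replaces.
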